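\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\title{From Treatment Effect Estimators to Nuisance Learners:\\ A Polynomial-Time Converse for Meta-Algorithms}
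\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-algorithms estimate a treatment effect by first learning nuisance functions. We prove converses that hold for each nuisance class separately and preserve polynomial running time. They concern estimators that are accurate for every covariate distribution, in models that keep probabilities away from zero and one and contain the constant functions. In a randomized trial, any estimator of the conditional log odds ratio $\tau$ with mean absolute error $\delta$ can be converted, as a black box and with polynomially more data, into a learner of the baseline risk whose $|\tau|$-weighted mean squared error is $O(\delta)$. For constant effects this reverses, up to a constant factor, the quadratic error bound behind the DINA learner of Gao and Hastie. For linear effects the two tasks are polynomial-time equivalent. With an unrestricted propensity score, estimating the average treatment effect is likewise equivalent to learning the outcome regression. For nuisance functions with two levels, we obtain equivalences for constant risk differences, risk ratios and Cox hazard ratios. The conversion also merges estimators that are valid in different models into one that is valid in their union. Finally, if learning parities with noise is hard, one unknown interaction term in a logistic baseline rules out polynomial-time estimation of a constant odds ratio, even in a randomized trial.
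\end{abstract}

\noindent\emph{Keywords:} Heterogeneous treatment effect; Non-collapsibility; Computational complexity; Boosting; Cox model

\section{Introduction}

Many estimators of heterogeneous treatment effects in the potential outcome model \citep{rubin} are meta-algorithms. They hand the nuisance functions to a machine learning method and then solve an orthogonal estimating equation. \citet{gao} brought this design to the difference in natural parameters (DINA), which includes the conditional log odds ratio and the log hazard ratio. In exponential families their method turns a nuisance error $c_n$ into an error of order $c_n^2+n^{-1/2}$. In this paper, we ask whether the first step can be avoided. There are two reasons to hope that it can.
\begin{enumerate}
\item The effect may be far simpler than the baseline, and is sometimes a single number. In a randomized trial, a constant risk difference can be estimated without looking at the covariates.
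\item Estimators tailored to a function class can outperform plug-in methods, and can even succeed with too few observations to learn a member of the class \citep{robins08,kong}.
\end{enumerate}

Two difficulties stand in the way of an answer. First, existing lower bounds treat a particular class, or the worst class with a given nuisance error. They leave open that the class in front of the analyst admits a shortcut. Second, for classes such as neural networks the obstacle to learning may be computation rather than sample size, and minimax bounds do not see it.

We address both difficulties by building a nuisance learner out of an arbitrary effect estimator. We assume that probabilities are bounded away from zero and one, that the model contains the constant functions, and that the estimator is accurate for every covariate distribution. No smoothness, convexity or entropy condition is used. The main results are as follows.
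\begin{enumerate}
\item \emph{Odds ratios in randomized trials} (Theorem~\ref{thm:odds}). An estimator of the conditional log odds ratio $\tau$ with error $\delta$ yields an estimate $\hat p_0$ of the baseline risk $p_0$ with
\[
\EE\big[|\tau(X)|\,\{\hat p_0(X)-p_0(X)\}^2\big]=O(\delta).
\]
For constant effects, the DINA score turns such a learner back into an estimator with error $O(\delta)$. Thus, for every such baseline class, whatever accuracy is attainable in polynomial time is attainable, up to a constant factor, by a polynomial-time meta-algorithm.
\item \emph{Average effects with an unrestricted propensity score} (Theorem~\ref{thm:ate}). The average treatment effect can be estimated in polynomial time if and only if the outcome regression can be learned in polynomial time.
\item \emph{Nuisance functions with two levels} (Theorems~\ref{thm:dr} and~\ref{thm:cox}). A constant risk difference or ratio can be estimated in polynomial time exactly when the pointwise product of the two nuisance errors can be made small in polynomial time. A constant hazard ratio, in a trial with covariate-dependent censoring, can be estimated in polynomial time exactly when the prognostic function can be learned in polynomial time.
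\end{enumerate}
The conversion increases the sample size polynomially, and some increase is unavoidable (Claim~\ref{cl:square}). It does not show that meta-algorithms are rate-optimal at a fixed sample size. It does give a general construction of multiply robust estimators (Corollary~\ref{cor:union}), and it transfers hardness results from learning theory to odds ratios (Corollary~\ref{cor:hard}).

Section~\ref{sec:background} sets up the problem and reviews earlier work. Section~\ref{sec:crude} explains how confounding and non-collapsibility let an effect estimator detect unexplained variation in the baseline. Section~\ref{sec:converse} gives the conversion and the results for arbitrary classes. Section~\ref{sec:two} treats two-level classes and the Cox model, and Section~\ref{sec:discussion} discusses the limits of the results. The proofs are in the appendix.

\section{Background}\label{sec:background}

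\subsection{Problem formulation}

A unit has covariates $X\in\{0,1\}^d$, which may be any data stored in $d$ bits, a treatment $W\in\{0,1\}$, and a binary response $Y=Y(W)$. A response in $[0,1]$ can be replaced by a Bernoulli draw with the same mean. Our results therefore also cover bounded responses when only their conditional means are modelled. Write
\[
e(x)=\PP(W=1\mid X=x),\qquad p_w(x)=\EE[Y\mid X=x,W=w].
\]

\begin{assumption}[Identification and boundedness]\label{as:id}
There is no interference, and $(Y(0),Y(1))$ is independent of $W$ given $X$. The functions $e,p_0,p_1$ take values in $[\kappa,1-\kappa]$, where $\kappa\in(0,1/10]$ is a fixed rational number.
\end{assumption}

The treatment effect is
\[
\tau(x)=g(p_1(x))-g(p_0(x)).
\]
The link $g$ is the identity or the logarithm, which we call \emph{collapsible}, or the logit, probit or complementary log-log, which we call \emph{non-collapsible}. The first three give the DINA estimands for continuous, count and binary responses. The last gives the log hazard ratio when $Y$ records whether an event has occurred by a fixed time. We have $|\tau|\le B:=g(1-\kappa)-g(\kappa)$.

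A \emph{model} $\cM$ specifies, for each $d$, a set of triples $(e,p_0,p_1)$. It places no restriction on the law of $X$.

\begin{assumption}[The covariates may be irrelevant]\label{as:const}
The model is of one of two kinds. In a \emph{trial model}, $e\equiv1/2$ for all members, and every pair of constants $p_0,p_1\in[\kappa,1-\kappa]$ is included. In an \emph{observational model}, every triple of constants in $[\kappa,1-\kappa]$ is included.
\end{assumption}

Both assumptions are in force throughout. An \emph{$(n,\delta)$-estimator} for $\cM$ takes $n$ independent units and returns $\hat\tau$ with
\[
\EE|\hat\tau(X)-\tau(X)|\le\delta
\]
for every member of $\cM$ and every covariate law. The expectation is over the sample, any internal randomness, and a new $X$. For a scalar target we use the expected absolute error. We always take $\delta\le1/10$ and, by padding the sample, $n\ge\delta^{-2}$.

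A target is \emph{polynomially estimable} if one algorithm, given $d$ and $\delta$, attains error $\delta$ in this sense with sample size and running time polynomial in $d$ and $1/\delta$. Output functions may be randomized and must be evaluable in polynomial time. We stop every procedure at its time bound, so that it can be run on arbitrary inputs. Numbers are kept to polynomially many bits, and we ignore the exponentially small rounding errors.

A class $\cF$ of $[\kappa,1-\kappa]$-valued functions is \emph{polynomially learnable} if such an algorithm attains $\EE\{\hat f(X)-f(X)\}^2\le\varepsilon$ from pairs $(X,Y^\circ)$ with $Y^\circ\mid X\sim\Ber(f(X))$, for every $f\in\cF$ and every covariate law. This is the model of \citet{kearns}. The output need not belong to $\cF$.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $\kappa$, the link and other quantities declared fixed. They never depend on $d$ or on the function classes.

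\subsection{Literature}

Two-step orthogonal methods go back to \citet{robinson}. They were developed for machine learning by \citet{dml}, \citet{nie} and \citet{foster}, and for ratio effects by \citet{gao} and \citet{ge}. These papers show that nuisance learning is sufficient.

On the side of necessity, \citet{ritov} showed that some restriction on the nuisance functions is needed, and \citet{robins09} obtained lower bounds for H\"older classes. \citet{bkw} and \citet{jin} proved that first-order debiasing is optimal over all functions within a given distance of a pilot estimate. The latter paper covers log odds differences. \citet{gyc}, \citet{gu} and \citet{hsl} study optimal rates in the worst case over classes with given approximation and stochastic errors. These results are information-theoretic and compare procedures at the same sample size. Ours allow polynomially more data, but apply to each class and account for computation.

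Our tools come from learning theory. \citet{vadhan} and \citet{kothari} showed that an algorithm which distinguishes Boolean concepts from random labels can be turned into a learner. They combine the hybrid argument of \citet{yao} with boosting, and we follow this plan. Boosting by splitting and merging strata is due to \citet{mansour}, and was adapted to noisy responses by \citet{kalai} and \citet{servedio}. Strata within which responses cannot be distinguished from covariate-free noise are the subject of multicalibration \citep{hebert,casacuberta}. \citet{kim} use multicalibration as a substitute for propensity weighting, and \citet{peale} characterize its sample complexity for pairs of classes.

The new step here is to show that an estimator of a treatment effect supplies the distinguisher that these methods require. Since the estimator is valid only inside its model, every data set on which we rely must remain in that model. We also use a second-order form of the hybrid argument (Lemma~\ref{lem:step}). For a distinguisher with $m$ inputs, it reduces squared error by order $1/m$ per round, where the usual argument gives order $1/m^2$.

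\section{Crude and conditional contrasts}\label{sec:crude}

Let $q(x)$ be the $2\times2$ table of probabilities of $(W,Y)$ given $X=x$. For a table $u=(u_{wy})$, define its \emph{crude contrast}
\[
\theta(u)=g\Big(\frac{u_{11}}{u_{10}+u_{11}}\Big)-g\Big(\frac{u_{01}}{u_{00}+u_{01}}\Big).
\]
Then $\tau(x)=\theta(q(x))$. A subpopulation with covariate law $Q$ has table $\bar q_Q=\EE_Q\,q(X)$.

Suppose that we detach $(W,Y)$ from $X$ in this subpopulation, drawing it independently from $\bar q_Q$. By Assumption~\ref{as:const}, the new data still belong to the model, and their treatment effect is $\theta(\bar q_Q)$. Whenever crude and conditional effects differ, a valid estimator must therefore tell the real data from the detached data. The two classical reasons for such a difference both measure variation in the baseline.

\subsection{Confounding}

Confounding can be manufactured from ordinary regression data. Start from $X\sim Q$ and $Y^\circ\mid X\sim\Ber(f(X))$, and draw $W$ by a fair coin. If $W=0$, keep the unit and set $Y=Y^\circ$. If $W=1$, keep it with probability $(1+Y^\circ)/2$ and draw $Y$ by another fair coin.

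\begin{claim}\label{cl:conf}
The retained units have $e=(1+f)/(3+f)$, $p_0=f$ and $p_1=1/2$. With $\bar f=\EE_Qf$, their average treatment effect $\EE[p_1-p_0]$ is
\[
\frac12-\bar f-\frac{\var_Q(f)}{3+\bar f}.
\]
\end{claim}

\subsection{Non-collapsibility}

In a trial there is no confounding, but a crude odds ratio is attenuated by variation in the baseline \citep{gail,neuhaus}. We need this familiar consequence of Jensen's inequality in a quantitative form.

\begin{claim}\label{cl:jensen}
In a trial model with a non-collapsible link, every covariate law $Q$ satisfies
\[
|\theta(\bar q_Q)|\,\var_Q(p_0)\le C\,\EE_Q|\tau(X)-\theta(\bar q_Q)|.
\]
\end{claim}

\section{A converse for arbitrary nuisance classes}\label{sec:converse}

\subsection{Interpretation}

We look for a stratification of the population in which the given estimator cannot tell real data from detached data. Within such strata crude and conditional effects agree, and Claims~\ref{cl:conf} and~\ref{cl:jensen} bound the remaining variation in the baseline.

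If the estimator can tell the two apart in some stratum, then its output depends on which response is attached to which covariate value. We measure this dependence for one unit at a time and use it to improve a prediction of $q(x)$. Units with equal predictions are then pooled, which keeps the number of strata polynomial. Membership of a stratum depends only on a unit's covariates and on independent coins. Hence the conditional law $q(x)$ is the same in every stratum, and the estimator remains valid there.

\subsection{Algorithm}

We describe the procedure for a label $Z$ in a fixed finite set $\cZ$. In applications $Z$ is $(W,Y)$ or $Y^\circ$. Let $q(x)$ be the law of $Z$ given $X=x$. Assume that $q(x)\in\cC$ for all $x$, where $\cC$ is a fixed $k$-dimensional rational polytope of probability vectors with entries at least $c_0>0$. We use three polytopes:
\begin{enumerate}
\item Bernoulli laws with mean in $[\kappa,1-\kappa]$, for which $k=1$;
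\item the tables of the constant members of a trial model, for which $k=2$;
\item the tables of the constant members of an observational model, for which $k=3$.
\end{enumerate}
Each is defined by linear inequalities in the cell probabilities, and $c_0=\kappa^2$ works for all three. The function $\theta$ is Lipschitz on the last two. We write $\|\cdot\|$ for the Euclidean norm.

A \emph{check} is a randomized test that receives $u\in\cC$ and $m$ pairs $(X_i,Z_i)$. It is \emph{valid} if it rejects with probability at most $1/10$ whenever the pairs are i.i.d.\ with $Z\sim u$ independent of $X$. Let $\pi(Q,u)$ be its rejection probability when $X\sim Q$ and $Z\mid X\sim q(X)$.

Each unit will carry a \emph{tag}, which is the current prediction of $q(x)$. Fix a triangulation of $\cC$ by its vertices. Tags lie in the grid $\cG$ of points whose barycentric coordinates in some simplex are multiples of $1/L$, where $L=\lceil C\sqrt m\rceil$. Thus $|\cG|=O(m^{k/2})$. To round a point of $\cC$, replace each partial sum $s$ of its barycentric coordinates by $\lfloor Ls+\upsilon\rfloor/L$, using one uniform $\upsilon\in[0,1)$. This rounding is unbiased and moves the point by $O(1/L)$.

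An \emph{update rule} at tag $u$ stores $m$ units $(X_i,Z_i)$ and a uniform index $I\in\{1,\dots,m\}$. Let $V(x,z)$ be the probability that the check rejects $u$ on the input
\[
(X_1,Z_1),\dots,(X_{I-1},Z_{I-1}),\ (x,z),\ (X_{I+1},Z'_{I+1}),\dots,(X_m,Z'_m),
\]
where the $Z'_i$ are fresh independent draws from $u$. Put
\begin{equation}\label{eq:h}
\bar V(x)=\sum_zu_zV(x,z),\qquad h_z(x)=\{1-\bar V(x)\}\{V(x,z)-\bar V(x)\}.
\end{equation}
Using independent runs of the check for the two factors, $|\cZ|+1$ runs give an unbiased estimate of $h(x)$ with entries in $[-1,1]$. Let $\hat h(x)$ average $\lceil Cm\rceil$ independent such estimates. The rule assigns to a unit with covariate $x$ the new tag
\begin{equation}\label{eq:update}
U'=\mathrm{round}\big[\mathrm{proj}_{\cC}\{u+c_0\hat h(x)\}\big].
\end{equation}

\begin{algo}[Stratification]\label{alg}
The inputs are a check and a tolerance $\gamma\in(0,1/2)$. Every unit starts \emph{active}, with the same arbitrary tag in $\cG$. Repeat the following for $T$ rounds.
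\begin{enumerate}
\item \emph{Sampling.} Draw $N_0$ fresh units and pass them through the rules of the earlier rounds. Group the active ones by tag. A tag with fewer than $(R+1)m$ units is left unchanged in this round.
\item \emph{Checking.} At every other tag $u$, run the check on the first $R$ blocks of $m$ units. If at most $0.8R$ runs reject, \emph{freeze} $u$: every unit that reaches this round active and with tag $u$ joins a new final stratum, keeps its tag, and becomes inactive.
\item \emph{Updating.} If more runs reject, store the next $m$ units and install the update rule \eqref{eq:update} at $u$ for this round.
\end{enumerate}
Units still active after round $T$ are grouped into strata by tag.
\end{algo}

The values of $T$, $N_0$ and $R$ are given in the proof of Proposition~\ref{prop:engine}. For a new unit, let $S$ be its stratum and $U$ its final tag. Let $Q_S$ be the covariate law in that stratum, given the training.

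\subsection{Theoretical properties}

\begin{proposition}\label{prop:engine}
For a valid check with $m$ inputs, Algorithm~\ref{alg} uses
\[
N=O\big(m^{2+k/2}\gamma^{-1}\log^2(m/\gamma)\big)
\]
units. For every covariate law and every $q$ with values in $\cC$, it achieves
\[
\PP\{\pi(Q_S,U)>9/10\}\le\gamma,
\]
where the probability is over the training and a new unit. The number of strata, and the numbers of checks and other operations needed to train or to classify a unit, are polynomial in $m$, $1/\gamma$ and $d$.
\end{proposition}

Below, \emph{polynomial overhead} means polynomially many calls to the given procedures and polynomially many other operations. The conversions do not need a description of the model.

\begin{theorem}\label{thm:strata}
Let $\cM^1,\dots,\cM^M$ be all trial models, with $k=2$, or all observational models, with $k=3$. Fix any of the five links, and suppose that each model has an $(n,\delta)$-estimator of $\tau$. There is a check with $m=O(n\log 2M)$ inputs for which Algorithm~\ref{alg} uses $O(m^{2+k/2}\delta^{-1}\log^2m)$ units, has overhead polynomial in $n$, $M$ and $d$, and achieves
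\[
\EE|\tau(X)-\theta(U)|+\EE\|\bar q_{Q_S}-U\|\le C\delta
\]
for every member of $\cM^1\cup\dots\cup\cM^M$ and every covariate law.
\end{theorem}

With $M=1$, the theorem says that any such estimator can be replaced by subclassification in the sense of \citet{cochran}: one learns strata and reports the crude contrast within each. For a collapsible link, the strata act as an approximate deconfounding score \citep{damour}.

For $M>1$ the theorem combines estimators. A treatment effect is not observed on held-out units, so ordinary cross-validation cannot say which of several estimators to trust. The known multiply robust constructions combine fitted nuisance models \citep{han}. Here we need only the estimators' outputs.

\begin{corollary}\label{cor:union}
If $\tau$ is polynomially estimable in each of finitely many trial models, or in each of finitely many observational models, then it is polynomially estimable in their union. The same holds for the average $\EE\,\tau(X)$.
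\end{corollary}

For example, take one estimator of the average treatment effect that restricts only the propensity score, and one that restricts only the outcome regressions. If both models contain the constants, the two estimators yield a doubly robust one, whatever their internal form.

We now state the main result. A model has \emph{linear effects} if all its members satisfy $\tau(x)=\xi(x)^\top\beta$. Here $\xi$ is a known polynomial-time feature map with first coordinate one, and $\|\xi(x)\|$ and $\|\beta\|$ are at most a fixed $B_1\ge\max(1,B)$. A constant effect is the case $\xi\equiv1$.

\begin{theorem}\label{thm:odds}
Consider a trial model with a non-collapsible link. For an estimate $\hat p_0$ computed from trial data, define
\[
\mathcal L(\hat p_0)=\EE\big[|\tau(X)|\,\{\hat p_0(X)-p_0(X)\}^2\big].
\]
\begin{enumerate}
\item[(a)] Any $(n,\delta)$-estimator of $\tau$ yields, with $O(n^3\delta^{-1}\log^2n)$ units and polynomial overhead, a learner with $\mathcal L(\hat p_0)\le C\delta$ for every member and every covariate law.
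\item[(b)] Suppose that the effects are linear. A learner with $\mathcal L(\hat p_0)\le\varepsilon\le1$ yields, with $O(\varepsilon^{-4})$ further units and polynomial overhead, an estimator of $\tau$ with error at most $C\varepsilon^{1/4}$. For the logit link, the error is at most $C\varepsilon/\sqrt{\lambda_0}$ whenever $\EE[\xi\xi^\top]\succeq\lambda_0I$ with $\lambda_0>0$.
\end{enumerate}
Consequently, with linear effects, $\tau$ is polynomially estimable if and only if $\mathcal L(\hat p_0)\le\varepsilon$ is attainable in time polynomial in $d$ and $1/\varepsilon$, for every member and every covariate law.
\end{theorem}

Part (a) puts no restriction on the form of $\tau$. For a constant log odds ratio $\beta$ we have $\lambda_0=1$, so both directions preserve accuracy up to a constant. The error for $\beta$ and $|\beta|$ times the squared error for the baseline are then interchangeable. The weight $|\tau|$ reflects the fact that a null effect is collapsible.

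Randomization removes the need to learn the baseline for the average treatment effect. Without knowledge of the propensity score, the need returns.

\begin{theorem}\label{thm:ate}
Let $\cF$ contain all constants in $[\kappa,1-\kappa]$. Consider the observational model in which $p_0,p_1\in\cF$ and $e$ is any function with values in $[\kappa,1-\kappa]$. The following are equivalent.
\begin{enumerate}
\item[(i)] The average treatment effect $\EE[p_1(X)-p_0(X)]$ is polynomially estimable.
\item[(ii)] The class $\cF$ is polynomially learnable.
\item[(iii)] The function $\tau$ is polynomially estimable, for any one of the five links.
\end{enumerate}
An $(n,\delta)$-estimator in (i) yields a learner with mean squared error $O(\delta)$ from $O(n^{5/2}\delta^{-1}\log^2n)$ observations.
\end{theorem}

The next claim shows that, at a fixed small $\delta$, the exponent $3$ in Theorem~\ref{thm:odds}(a) cannot be reduced below $2$.

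\begin{claim}\label{cl:square}
In the trial model with a constant log odds ratio and an unrestricted baseline, there is an $(n,\delta)$-estimator with $n=O(2^{d/2}\delta^{-2})$. Every learner that uses at most $2^{d-1}$ units has $\mathcal L(\hat p_0)\ge c$ for some member and covariate law.
\end{claim}

\section{Two-level classes and the Cox model}\label{sec:two}

Let $\cR$ be a nonempty class of functions $r:\{0,1\}^d\to\{0,1\}$, which we regard as candidate subgroups. Define
\[
\Step(\cR)=\{a_0+(a_1-a_0)r:\ r\in\cR,\ a_0,a_1\in[\kappa,1-\kappa]\}.
\]
Both the subgroup and the two levels are unknown. For these classes we can reweight the population by subgroup without knowing who belongs to it. This extends the converse to constant collapsible effects and to censored survival times.

\subsection{Collapsible links}

\begin{theorem}\label{thm:dr}
Let $\cS$ and $\cR$ be any two nonempty classes of subgroups. Consider the observational model with $e\in\Step(\cS)$, $p_0\in\Step(\cR)$ and a constant effect $\beta$ on the identity or log scale. Then $\beta$ is polynomially estimable if and only if some algorithm, in time polynomial in $d$ and $1/\varepsilon$, returns $\hat e$ and $\hat p_0$ with
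\begin{equation}\label{eq:product}
\EE\big[\,|\hat e(X)-e(X)|\,|\hat p_0(X)-p_0(X)|\,\big]\le\varepsilon
\end{equation}
for every member and every covariate law.
\end{theorem}

Thus a product condition, familiar as a sufficient condition for doubly robust estimators, is necessary here for all polynomial-time estimators. The product is pointwise. Which nuisance function is accurate may change from one part of the covariate space to another.

\subsection{Cox model}

Consider a trial with $e\equiv1/2$ and follow-up on $[0,1]$. The hazard is
\begin{equation}\label{eq:cox}
\lambda(y)\exp\{\alpha r(X)+\beta W\},\qquad r\in\cR,\quad |\alpha|,|\beta|\le1,\quad \kappa\le\lambda(y)\le1/\kappa,
\end{equation}
where $\lambda,\alpha,r$ and $\beta$ are unknown. As in \citet{gao}, the censoring time takes values in $[0,\infty]$ and is independent of the survival time given $(X,W)$. We require that it is at least $1$ with conditional probability at least $\kappa$. Its law is otherwise unrestricted, and may have an atom at zero.

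\begin{theorem}\label{thm:cox}
In this model, the log hazard ratio $\beta$ is polynomially estimable if and only if $\Step(\cR)$ is polynomially learnable.
\end{theorem}

Necessity uses censoring that depends on both the subgroup and the treatment. We make no such claim for uncensored survival times.

\subsection{Computational lower bounds}

The \emph{noisy parity hypothesis} concerns uniform $X\in\{0,1\}^d$ with labels $\sum_{j\in J}X_j\bmod2$, each flipped independently with probability $1/10$. It states that no polynomial-time algorithm recovers every $J\subseteq\{1,\dots,d\}$ with probability at least $1/2$. This is a standard unproved hardness assumption; see \citet{blum}.

\begin{corollary}\label{cor:hard}
Consider the trial model with $p_0\in\Step(\cR)$ and a constant log odds ratio $\beta$.
\begin{enumerate}
\item[(a)] An $(n,\delta)$-estimator yields, with polynomial overhead, a classifier for any $r\in\cR$ with expected error $O(\delta)$. This holds for every covariate law, from labels $r(X)$ flipped with probability $1/10$.
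\item[(b)] Under the noisy parity hypothesis, there is $\delta_0>0$ such that no algorithm running in time polynomial in $d$ estimates $\beta$ with error $\delta_0$ throughout the trial model
\[
\operatorname{logit}p_w(x)=\alpha_0+\alpha_1\prod_{j\in J}(1-2x_j)+\beta w,\qquad \alpha_0,\alpha_1,J\text{ unknown}.
\]
With unlimited computation, any error $\delta$ is attainable from a number of units polynomial in $d$ and $1/\delta$.
\end{enumerate}
\end{corollary}

Noise can always be added to exact labels. Part (a) therefore also transfers hardness results for distribution-free improper learning without noise. Examples are those of \citet{daniely} for disjunctive normal forms and intersections of halfspaces, which assume the existence of local pseudorandom generators. By comparison, a constant risk difference or risk ratio in a trial equals its crude version, and is easy to estimate for every baseline class.

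\section{Discussion}\label{sec:discussion}

In the settings above, a polynomial-time effect estimator that works for all covariate distributions already contains a polynomial-time nuisance learner. Several qualifications and questions remain.
\begin{enumerate}
\item \emph{Constant functions.} Assumption~\ref{as:const} cannot simply be dropped. Let the odds ratio be constant, and let $p_0$ be an arbitrary function with the two known values $1/3$ and $1/2$. The control mean reveals the proportion at each value, and the treated mean then reveals the odds ratio. Yet learning $p_0$ takes exponentially many units.
\item \emph{Covariate distributions.} The conversion needs the estimator to be accurate on subpopulations. It does not apply to an estimator whose guarantee holds only for one covariate law.
\item \emph{Sample size.} The best exponent in Theorem~\ref{thm:odds}(a) lies between $2$ and $3$. We have not determined it.
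\item \emph{More than two levels.} Theorem~\ref{thm:strata} covers arbitrary classes with any of the five links. We do not know whether the more explicit characterizations in Theorems~\ref{thm:dr} and~\ref{thm:cox} extend beyond two levels.
\end{enumerate}

\appendix
\section{Proofs}

\subsection{Crude and conditional contrasts}

\begin{proof}[Proof of Claim~\ref{cl:conf}]
Given $X$, a unit is retained as a control with probability $1/2$ and as treated with probability $(1+f)/4$. This gives $e$, and the formulas for $p_0,p_1$ are immediate. The retained covariates have density $(3+f)/(3+\bar f)$ with respect to $Q$. Under this law the mean of $f$ is
\[
\frac{3\bar f+\bar f^2+\var_Q(f)}{3+\bar f}=\bar f+\frac{\var_Q(f)}{3+\bar f}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:jensen}]
Let $\mu=g^{-1}$ and $\Gamma_t(p)=\mu(g(p)+t)$, so that $p_1=\Gamma_\tau(p_0)$. With $\eta=g(p)$ and $\ell=\mu''/\mu'$,
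\[
\Gamma_t'(p)=\frac{\mu'(\eta+t)}{\mu'(\eta)},\qquad
\Gamma_t''(p)=\frac{\mu'(\eta+t)}{\mu'(\eta)^2}\{\ell(\eta+t)-\ell(\eta)\}.
\]
For the three links, $\ell(\eta)$ is $1-2\mu(\eta)$, $-\eta$ and $1-\exp(\eta)$ respectively. Each has a continuous, strictly negative derivative. Hence, for $p\in[\kappa,1-\kappa]$ and $|t|\le B$, the sign of $\Gamma_t''(p)$ does not depend on $p$, and
\begin{equation}\label{eq:curv}
c|t|\le|\Gamma_t''(p)|\le C|t|,\qquad |\Gamma_t'(p)-1|\le C|t|.
\end{equation}
Take $t=\theta(\bar q_Q)$. Both arms have covariate law $Q$, so $\Gamma_t(\EE_Qp_0)=\EE_Qp_1=\EE_Q\Gamma_\tau(p_0)$. Taylor's formula gives
\[
\tfrac c2|t|\var_Q(p_0)\le|\EE_Q\Gamma_t(p_0)-\Gamma_t(\EE_Qp_0)|
=|\EE_Q\{\Gamma_t(p_0)-\Gamma_\tau(p_0)\}|\le C\,\EE_Q|\tau-t|.\qedhere
\]
\end{proof}

\subsection{The stratification algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:engine}]
Put $\gamma'=\gamma/6$, $c_1=c_0/4$ and
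\[
T_0=\lceil4m/c_1\rceil,\qquad T=T_0\lceil\log_2(1/\gamma')\rceil,\qquad N_0=\lceil|\cG|(R+1)m/\gamma'\rceil.
\]
Choose $R=O(\log(m/\gamma))$ so that $\zeta:=\exp(-R/50)\le\min\{c_1\gamma'/(3m),\gamma'/T\}$. The sample size $TN_0$ is as stated. There are at most $(T+1)|\cG|$ strata. Passing a unit through all the rules takes $O(Tm)$ checks, each on stored data. This proves the computational claims.

Fix a round and condition on the earlier ones. Let $P_u$ be the population mass that is active with tag $u$, and let $Q_u$ be its covariate law. The routing of a unit does not use its label. Given the group memberships, the sampled units at tag $u$ are therefore i.i.d.\ with $X\sim Q_u$ and $Z\mid X\sim q(X)$. In particular, conditionally on an update at $u$, the stored units still have this law.

The number $n_u$ of sampled units at $u$ is binomial with parameters $N_0$ and $P_u$. For $P_u>0$,
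\[
P_u\,\PP\{n_u<(R+1)m\}\le P_u(R+1)m\,\EE\frac1{n_u+1}\le\frac{(R+1)m}{N_0}.
\]
So the expected mass left unchanged for lack of data is at most $\gamma'$. By Hoeffding's inequality, a tag with $\pi(Q_u,u)>0.9$ is frozen with probability at most $\zeta$. A tag with $\pi(Q_u,u)<0.7$ is updated with probability at most $\zeta$.

Let $a_t$ be the probability that a new unit is active after round $t$, and let $U_t$ be its tag. Define
\[
\Phi_t=\EE\big[\mathbf 1\{\text{active after round }t\}\,\|q(X)-U_t\|^2\big].
\]
Then $0\le\Phi_t\le2a_t$, and $a_t$ is nonincreasing. Freezing cannot increase $\Phi$. By Lemma~\ref{lem:step}, an update at a tag with $\pi\ge0.7$ decreases it by at least $c_1P_u/m$ in expectation. Any other update increases it by at most $2P_u$. The expected mass updated in round $t+1$ is at least $a_{t+1}-\gamma'$, and at most $\zeta$ of this has $\pi<0.7$. Thus
\[
\Phi_{t+1}\le\Phi_t-\frac{c_1}m(a_{t+1}-\gamma'-\zeta)+2\zeta\le\Phi_t-\frac{c_1}m(a_{t+1}-2\gamma').
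\]
Summing over $T_0$ rounds gives $(c_1T_0/m)(a_{t+T_0}-2\gamma')\le2a_t$, and so $a_{t+T_0}\le a_t/2+2\gamma'$. It follows that $a_T\le5\gamma'$. The expected mass ever frozen with $\pi>0.9$ is at most $T\zeta\le\gamma'$. Adding these two bounds completes the proof.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that the check is valid and $\pi(Q,u)\ge0.7$. Let the stored units and a new unit be independent, with $X\sim Q$ and $Z\mid X\sim q(X)$. Then the update \eqref{eq:update} satisfies
\[
\EE\|q(X)-U'\|^2\le\EE\|q(X)-u\|^2-\frac{c_0}{4m}.
\]
\end{lemma}

\begin{proof}
Let $V_i$ be the rejection probability given $X_1,\dots,X_m$ and $Z_1,\dots,Z_i$, when the remaining labels are drawn from $u$. Then $\EE V_0\le0.1$ and $\EE V_m\ge0.7$. The function $\varphi(v)=v-v^2/2$ lies between $v/2$ and $v$ on $[0,1]$. Therefore
\begin{equation}\label{eq:tele}
\frac14\le\EE\varphi(V_m)-\EE\varphi(V_0)=\sum_{i=1}^m\EE\Big[(1-V_{i-1})(V_i-V_{i-1})-\frac12(V_i-V_{i-1})^2\Big].
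\end{equation}
Write $V^i,\bar V^i,h^i$ for the functions in \eqref{eq:h} when $I=i$. They do not depend on $(X_i,Z_i)$. Moreover,
\[
V_i=V^i(X_i,Z_i),\qquad V_{i-1}=\bar V^i(X_i),\qquad \langle h^i(x),u\rangle=0.
\]
Average the $i$th summand of \eqref{eq:tele} over $Z_i$. The first term becomes $\langle h^i(X_i),q(X_i)-u\rangle$. The average of $(V_i-V_{i-1})^2$ is at least $c_0\|h^i(X_i)\|^2$, because every entry of $q$ is at least $c_0$ and $0\le1-\bar V^i\le1$. We may replace $X_i$ by the new covariate $X$, as both are independent of $h^i$. Multiplying by $2c_0/m$ gives
\[
\EE\big[2c_0\langle h(X),q(X)-u\rangle-c_0^2\|h(X)\|^2\big]\ge\frac{c_0}{2m}.
\]
The left side equals $\EE\|q-u\|^2-\EE\|q-u-c_0h\|^2$.

Since $\hat h$ is unbiased, using it in place of $h$ adds only a variance term, of size at most $c_0^2|\cZ|/(Cm)$. Projection onto $\cC$ does not increase the distance to $q(X)\in\cC$. Unbiased rounding adds $O(L^{-2})$. For a large enough $C$ in the algorithm, the two additions total at most $c_0/(4m)$.
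\end{proof}

\subsection{Arbitrary nuisance classes}

\begin{proof}[Proof of Theorem~\ref{thm:strata}]
Clip all estimates to $[-B,B]$. Given $u$ and a batch of $2n$ units, run the $j$th estimator on the first $n$ to get $\hat\tau_j$. From the other $n$, whose empirical table is $\hat q$, compute
\[
D_j=\frac1n\sum_i|\hat\tau_j(X_i)-\theta(u)|+\|\hat q-u\|.
\]
The check uses $\lceil C\log2M\rceil$ independent batches. It rejects if, for some $j$, the median of $D_j$ exceeds $20\delta$.

Suppose that $(W,Y)\sim u$ independently of $X$. These data belong to every $\cM^j$ and have $\tau\equiv\theta(u)$. Hence $\EE D_j\le\delta+n^{-1/2}\le2\delta$, and $D_j\le20\delta$ with probability at least $0.9$. Hoeffding's inequality and a union bound show that the check is valid.

Now let the data come from a member of $\cM^j$, with any covariate law $Q$. Put
\[
\Delta(Q,u)=\EE_Q|\tau-\theta(u)|+\|\bar q_Q-u\|.
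\]
Then $\EE|D_j-\Delta|\le\delta+(2B+1)n^{-1/2}\le C_1\delta$. The median of $D_j$ is thus within $10C_1\delta$ of $\Delta$ with probability at least $0.95$. If $\pi(Q,u)\le0.9$, this event intersects the acceptance event, and so $\Delta(Q,u)\le(20+10C_1)\delta$. Apply Proposition~\ref{prop:engine} with $\gamma=\delta$. Since $\Delta$ is bounded,
\begin{equation}\label{eq:Delta}
\EE\,\Delta(Q_S,U)\le C\delta.
\end{equation}
This is the assertion. The sample bound uses $1/\delta\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
For the function $\tau$, return $\theta(U)$. For its average, let $\hat\tau_j$ in the preceding proof be the scalar estimate, and replace $\EE_Q|\tau-\theta(u)|$ by $|\EE_Q\tau-\theta(u)|$. The same argument gives $\EE|\EE_{Q_S}\tau-\theta(U)|\le C\delta$. The mean of $\theta(U)$ over $n$ new units then has error $O(\delta)$ for $\EE\,\tau(X)$.
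\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odds}]
(a) Apply Theorem~\ref{thm:strata} with $M=1$ and $k=2$, and return $\hat p_0=2U_{01}$. Consider a stratum with law $Q$ and tag $u$, and write $\bar\theta=\theta(\bar q_Q)$. Since $\theta$ is Lipschitz, $\EE_Q|\tau-\bar\theta|\lesssim\Delta(Q,u)$. Also $|2u_{01}-\EE_Qp_0|\le2\|\bar q_Q-u\|$. By Claim~\ref{cl:jensen},
\begin{align*}
\EE_Q\big[|\tau|(2u_{01}-p_0)^2\big]
&\le\EE_Q|\tau-\bar\theta|+|\bar\theta|\var_Q(p_0)+B(2u_{01}-\EE_Qp_0)^2\\
&\lesssim\Delta(Q,u).
\end{align*}
Now use \eqref{eq:Delta}.

(b) Clip $\hat p_0$ to $[\kappa,1-\kappa]$. Draw its internal coins once, and condition on them and on its training sample. We use a bounded score $\psi(t)$, a function of one unit and a candidate effect $|t|\le B_1^2$. Write $\bar\psi(x,t)=\EE[\psi(t)\mid X=x]$ and $b(x)=\bar\psi(x,\tau(x))$.

For the probit and complementary log-log links, take
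\[
\psi(t)=W\{Y-\Gamma_t(\hat p_0)\}-(1-W)(Y-\hat p_0).
\]
Then $\partial_t\bar\psi\le-c$ and $2b=\Gamma_\tau(p_0)-\Gamma_\tau(\hat p_0)-(p_0-\hat p_0)$. By \eqref{eq:curv}, $|b|\lesssim|\tau||p_0-\hat p_0|$. The unconditional mean of $|b|$ is therefore $O(\sqrt\varepsilon)$.

For the logit link, take
\[
\psi(t)=W\,\frac{Y-\Gamma_t(\hat p_0)}{\Gamma_t'(\hat p_0)}-(1-W)(Y-\hat p_0).
\]
This is the score of \citet{gao} divided by their weight $a(x)$, with the treated fit set to $\Gamma_t(\hat p_0)$. Direct calculation gives
\[
\partial_t\psi(t)=-W\{Y(1-\hat p_0)^2\exp(-t)+(1-Y)\hat p_0^2\exp(t)\},
\]
so again $\partial_t\bar\psi\le-c$. Here
\[
2b=\frac{\Gamma_\tau(p_0)-\Gamma_\tau(\hat p_0)-\Gamma'_\tau(\hat p_0)(p_0-\hat p_0)}{\Gamma_\tau'(\hat p_0)}.
\]
By \eqref{eq:curv}, $|b|\lesssim|\tau|(p_0-\hat p_0)^2$, whose unconditional mean is $O(\varepsilon)$.

On $n'=\lceil\varepsilon^{-4}\rceil$ fresh units, start from $\beta_1=0$ and iterate
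\[
\beta_{i+1}=\mathrm{proj}\big\{\beta_i+n'^{-1/2}\xi(X_i)\psi_i(\tau_i(X_i))\big\},\qquad \tau_i=\xi^\top\beta_i.
\]
The projection is onto the ball of radius $B_1$, and $\psi_i$ is the score of the $i$th unit. Expanding $\|\beta_{i+1}-\beta\|^2$ and telescoping gives
\[
\frac1{n'}\sum_i\EE\big[\bar\psi(X,\tau_i(X))\{\tau(X)-\tau_i(X)\}\big]\lesssim n'^{-1/2}.
\]
Monotonicity gives $\bar\psi(x,t)(\tau-t)\ge c(\tau-t)^2-|b||\tau-t|$. Let $\rho^2=n'^{-1}\sum_i\EE\{\tau_i(X)-\tau(X)\}^2$ and $\|b\|_1=\EE|b(X)|$, both conditional on $\hat p_0$. Then
\[
\rho^2\lesssim n'^{-1/2}+\|b\|_1\,\frac1{n'}\sum_i\EE\sup_x|\tau_i(x)-\tau(x)|.
\]
The last average is bounded, so $\rho\lesssim\varepsilon+\|b\|_1^{1/2}$. Under the eigenvalue condition it is at most $B_1\rho/\sqrt{\lambda_0}$, so $\rho\lesssim\varepsilon+\|b\|_1/\sqrt{\lambda_0}$. The average of the $\tau_i$ has mean absolute error at most $\rho$. Taking expectations over $\hat p_0$, and noting that $\lambda_0\le1$, proves (b). The equivalence follows from (a) and (b).
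\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
Assume (ii), and learn $p_0$ and $p_1$ from their respective arms. The covariate law in each arm has density at least $\kappa$ with respect to the overall law. Both estimates are therefore accurate under the overall law, and substitution gives (i) and (iii).

Assume (iii). From regression data, form a trial in which treated units have response $Y^\circ$ and controls have a fair coin. Then $\tau=g(f)-g(1/2)$, so an estimate of $\tau$ gives (ii).

It remains to derive (ii) from an $(n,\delta)$-estimator in (i). Take $Z=Y^\circ$, and identify a tag with its mean $u\in[\kappa,1-\kappa]$. The check applies the construction of Claim~\ref{cl:conf} to $m=2n$ pairs. Each is retained with probability at least $3/4$. The event $E$ that at least $n$ are retained thus has probability at least $1-\exp(-n/4)\ge0.95$. Outside $E$ the check accepts. On $E$, it runs the estimator on the first $n$ retained units to get $\hat A$, and rejects if
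\[
D=|\hat A-(1/2-u)|+|\bar Y^\circ-u|>20\delta,
\]
where $\bar Y^\circ$ is the mean of all $m$ labels.

Given $E$, the retained units are i.i.d.\ from the law in Claim~\ref{cl:conf}. This law is in the model, since $e\in[1/3,1/2]$. Let $A_Q$ be its average treatment effect, and put $\Delta=|A_Q-(1/2-u)|+|\bar f-u|$. Then $\EE[\mathbf 1_E|D-\Delta|]\le2\delta$. If $f\equiv u$, then $\Delta=0$, so the check is valid by Markov's inequality.

If $\pi(Q,u)\le0.9$, then $\PP(E,\,D\le20\delta)\ge0.05$, which forces $\Delta\le60\delta$. Claim~\ref{cl:conf} gives $\var_Q(f)\le4\Delta$, and hence $\EE_Q(f-u)^2\lesssim\delta$. Apply Proposition~\ref{prop:engine} with $k=1$ and $\gamma=\delta$, and return $\hat f=U$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:square}]
The probability of a repeated covariate value is smallest under the uniform law. A block of $\lceil2^{d/2+1}\rceil+1$ units thus contains a repeat with probability at least $1/2$. Select the first such pair. With probability at least $\kappa^2$, its members differ in both $W$ and $Y$. Given this, the treated member has $Y=1$ with probability $\{1+\exp(-\beta)\}^{-1}$. So $O(\delta^{-2})$ blocks suffice.

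For the lower bound, let $X$ be uniform and let $r$ be a uniformly random Boolean function. Take $p_0=1/3+r/6$ and $p_1=1/2+r/6$, so that $\beta=\log2$. A new covariate value is absent from the sample with probability at least $1/2$. At such a value, $p_0$ has conditional variance $1/144$. The average of $\mathcal L$ over $r$ is therefore at least $(\log2)/288$.
\end{proof}

\subsection{Two-level classes and the Cox model}

Let $K$ be a matrix with nonnegative entries $K(z'\mid z)$ and row sums at most one. To \emph{relabel} a unit by $K$ is to give it the label $z'$ with probability $K(z'\mid Z)$, and to discard it with the remaining probability.

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
Sufficiency is the doubly robust argument of \citet{rmn}. Clip $\hat e,\hat p_0$ to $[\kappa,1-\kappa]$. Let $Y_\beta$ be $Y-\beta W$ for the identity link and $Y\exp(-\beta W)$ for the log link. Then $\EE[Y_\beta\mid X,W]=p_0(X)$, so that, given the fitted functions,
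\[
\EE[(W-\hat e)(Y_\beta-\hat p_0)]=\EE[(e-\hat e)(p_0-\hat p_0)].
\]
The estimating function is affine in $\beta$, or in $\exp(-\beta)$, with expected slope at least $\kappa^3$ in absolute value. Solving its empirical version on $n'$ fresh units and clipping gives error $O(\varepsilon+n'^{-1/2})$.

For necessity, fix $\varepsilon\le1/10$. Put $\omega=c\varepsilon^2$ for a small constant $c$, and take an estimator with error $\delta=\omega^3\varepsilon^2$. Let $\cK$ consist of the $4\times4$ matrices with entries in $[1/9,1/7]$. Relabelling covariate-free data with table $u$ by $K\in\cK$ gives a constant member of the model. Its effect is $\vartheta(u,K)=\theta(uK)$, since $\theta$ is unchanged by rescaling a table.

Apply Proposition~\ref{prop:engine} to the check of Lemma~\ref{lem:relabel}, with $\gamma=\varepsilon$. Return
\[
\hat e=U_{10}+U_{11},\qquad \hat p_0=\frac{U_{01}}{U_{00}+U_{01}}.
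\]
Consider a stratum with $\pi(Q,u)\le0.9$. By the lemma, $\hat e$ is within $O(\delta)$ of $\EE_Qe$, and $\hat p_0$ is within $O(\delta)$ of $\EE_Q[(1-e)p_0]/\EE_Q[1-e]$. It suffices to show that $e$ or $p_0$ is within $O(\varepsilon)$ of a constant in $L^1(Q)$. One of the two errors is then $O(\varepsilon)$ in $L^1(Q)$, and the other is at most one.

This is immediate if $e$ or $p_0$ has range of length at most $\varepsilon$. Otherwise, write $e=e^0+(e^1-e^0)s$ and $p_w=p_w^0+(p_w^1-p_w^0)r$, with $s\in\cS$ and $r\in\cR$. All three gaps are at least a constant multiple of $\varepsilon$ in absolute value. Define
\[
\tilde s=\frac{W-e^0}{e^1-e^0},\qquad \tilde r=\frac{Y-p_W^0}{p_W^1-p_W^0}.
\]
These are $O(1/\varepsilon)$. Since $\EE[\tilde r\mid X,W]=r(X)$, the conditional means of $\tilde s,\tilde r,\tilde s\tilde r$ given $X$ are $s,r,sr$.

For $j\in\{0,1\}$, consider the target probabilities
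\[
F^j_{wy}(s,r)=\tfrac12(1+j\omega sr)\big\{\tfrac12+(2w-1)\omega s\big\}\big\{\tfrac12+(2y-1)\omega r\big\}.
\]
On $\{0,1\}^2$, each can be written as $1/8+a_1s+a_2r+a_3sr$ with coefficients $O(\omega)$. Define $K^j(w,y\mid W,Y)$ by substituting $\tilde s,\tilde r$ for $s,r$ in this bilinear expression. Its entries are $1/8+O(\omega/\varepsilon^2)$, so $K^j\in\cK$ when $c$ is small. Relabelling by $K^j$ produces exactly the probabilities $F^j$. The retained units have propensity score $1/2+\omega s$ and risk $1/2+\omega r$ in both arms. They belong to the model and have $\beta=0$. Lemma~\ref{lem:relabel} gives $|\vartheta(\bar q_Q,K^j)|\lesssim\delta$.

Write $Q_{ab}=Q(s=a,r=b)$. Among the retained units,
\[
\cov_j(s,r)=\frac{(1+j\omega)Q_{11}Q_{00}-Q_{10}Q_{01}}{(1+j\omega Q_{11})^2}.
\]
Their crude risk difference is $\omega^2\cov_j(s,r)/\{\bar e(1-\bar e)\}$, where $\bar e$ is their treated fraction. Both links have derivative at least one on $(0,1]$, so $|\vartheta(\bar q_Q,K^j)|\ge\omega^2|\cov_j(s,r)|$. Therefore
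\[
|(1+j\omega)Q_{11}Q_{00}-Q_{10}Q_{01}|\lesssim\omega\varepsilon^2,\qquad j=0,1.
\]
Subtraction gives $Q_{11}Q_{00}\lesssim\varepsilon^2$, and then $Q_{10}Q_{01}\lesssim\varepsilon^2$. So one diagonal cell and one off-diagonal cell have mass $O(\varepsilon)$. Two such cells form a row or a column. Hence $s$ or $r$ is constant outside a set of mass $O(\varepsilon)$. This proves \eqref{eq:product} with $C\varepsilon$ in place of $\varepsilon$, which suffices after rescaling.
\end{proof}

\begin{lemma}\label{lem:relabel}
Let $\cK$ be a fixed rational polytope of relabelling matrices into a fixed finite set, with row sums bounded away from zero. Suppose that a model for the relabelled units has an $(n,\delta)$-estimator of a scalar $\beta$. Suppose also that, whenever $Z\sim u\in\cC$ is independent of $X$ and $K\in\cK$, the retained units belong to this model with $\beta=\vartheta(u,K)$. Here $\vartheta$ is a fixed Lipschitz function computable in polynomial time.

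Then there is a valid check with polynomial overhead that has the following property. If $\pi(Q,u)\le0.9$, then $\|\bar q_Q-u\|\le C\delta$. Moreover, $|\vartheta(\bar q_Q,K^*)|\le C\delta$ for every $K^*\in\cK$ under which the retained units from $Q$ belong to the model with $\beta=0$.
\end{lemma}

\begin{proof}
Take a net of $\cK$ with mesh $c/n$. It has polynomial size, because the dimension of $\cK$ is fixed. For each $K$ in the net, relabel $Cn$ units and run the estimator on the first $n$ retained. Return zero if there are too few, which has probability at most $0.05$. Take the median of $\lceil C\log n\rceil$ independent repetitions. The check rejects if some median differs from $\vartheta(u,K)$ by more than $10\delta$, or if the empirical law of $n$ original labels is farther than $50\delta$ from $u$.

If $Z\sim u$ is independent of $X$, each repetition is within $10\delta$ of $\vartheta(u,K)$ with probability at least $0.85$. All the medians are then this close with probability at least $0.98$. The empirical law is within $50\delta$ of $u$ with probability at least $0.98$. So the check is valid.

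Now suppose that $\pi(Q,u)\le0.9$. The empirical law is within $50\delta$ of $\bar q_Q$ with probability at least $0.98$. This event intersects the acceptance event, so $\|\bar q_Q-u\|\le100\delta$.

Let $K$ be the net point nearest to $K^*$. For small $c$, the laws of $n$ retained units under $K$ and $K^*$ differ by at most $0.05$ in total variation. Each repetition for $K$ is thus within $10\delta$ of zero with probability at least $0.8$, and the median is with probability at least $0.98$. This event also intersects the acceptance event, so $|\vartheta(u,K)|\le20\delta$. The Lipschitz property finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
\emph{Necessity.} Let $Z=Y^\circ$ have regression function $f=f^0+(f^1-f^0)r\in\Step(\cR)$. We relabel into $\{0,1\}\times\{\text{lost},\text{event},\text{censored}\}$, where the first coordinate is $W$. A lost unit is censored at time zero. Any other unit receives an independent standard exponential time, ending in an event or in censoring according to its label. Follow-up is then cut off at time $1$.

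Suppose that a unit which is not lost has the label ``event'' with conditional probability $\sigma(X,W)$. Its data then have the same law as those generated by conditionally independent survival and censoring times with constant hazards $\sigma$ and $1-\sigma$.

Let $\cK$ consist of the matrices whose event and censored entries lie in $[1/9,1/7]$, with the lost entries chosen to give each arm probability $1/2$. Covariate-free data are mapped into model \eqref{eq:cox} with $\alpha=0$. Indeed, the hazards lie in $[7/16,9/16]$, and the censoring time is at least $1$ with probability at least $(4/9)\exp(-1)\ge\kappa$. The log hazard ratio $\vartheta(u,K)$ is the log ratio, between arms, of the event fractions among units not lost. It is Lipschitz.

Fix $\varepsilon\le1/10$, and put $\omega=c\varepsilon$ and $\delta=\omega^2\varepsilon$. Apply Lemma~\ref{lem:relabel} and Proposition~\ref{prop:engine} with $\gamma=\varepsilon$, and return $\hat f=U$. In a stratum with $\pi(Q,u)\le0.9$ we have $|\EE_Qf-u|\lesssim\delta$. It remains to prove that $\var_Q(f)\lesssim\varepsilon$ there.

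This is clear if $|f^1-f^0|\le\varepsilon$. Otherwise, take as targets for $(w,\text{event})$ and $(w,\text{censored})$ the probabilities
\[
\tfrac12(\tfrac12+\omega wr)(\tfrac12+\omega r)\qquad\text{and}\qquad\tfrac12(\tfrac12+\omega wr)(\tfrac12-\omega r).
\]
For $r\in\{0,1\}$, each equals $1/8+ar$ with $a=O(\omega)$. Substituting $(Y^\circ-f^0)/(f^1-f^0)$ for $r$ gives a matrix $K^*\in\cK$ that produces these targets. The hazard is $1/2+\omega r$ in both arms, so the data follow \eqref{eq:cox} with $\beta=0$. With $\bar r=\EE_Qr$, the crude event fractions in the two arms are
\[
\tfrac12+\omega\bar r\qquad\text{and}\qquad \tfrac12+\omega\bar r+\frac{\omega^2\var_Q(r)}{1/2+\omega\bar r}.
\]
Hence $\omega^2\var_Q(r)\le\vartheta(\bar q_Q,K^*)\lesssim\delta$, and $\var_Q(f)\le\var_Q(r)\lesssim\varepsilon$.

\emph{Sufficiency.} Let $\eta=\alpha r$, and let $H_w(y\mid x)$ be the probability of being at risk at time $y$ given $X=x$ and $W=w$. On $[0,1]$ it is bounded below by a positive constant. Suppose that the learner attains mean squared error $\varepsilon$ from $N$ pairs. Put $L'=\lceil N/\varepsilon\rceil$, and choose uniformly one of the $L'$ equal subintervals $[y_0,y_1)$ of $[0,1)$.

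Call a control unit a \emph{case} if it has an observed event in this interval, and a \emph{referent} if it is at risk at $y_0$. With respect to the covariate law, cases and referents have densities proportional to
\[
\exp\{\eta(x)\}\int_{y_0}^{y_1}H_0(y\mid x)\lambda(y)\,dy\qquad\text{and}\qquad H_0(y_0\mid x).
\]
The first is within $C\,\EE\{H_0(y_0\mid X)-H_0(y_1\mid X)\}$, in total variation, of the density proportional to $\exp\{\eta(x)\}H_0(y_0\mid x)$. Averaged over the interval chosen, this distance is $O(1/L')$.

Toss a fair coin $Y^\circ$, and take $X$ from a fresh case if $Y^\circ=1$ and from a fresh referent otherwise. A sample of $N$ such pairs is within expected total variation $O(\varepsilon)$ of one with
\[
\operatorname{logit}\PP(Y^\circ=1\mid X)=\eta(X)-\eta_*,
\]
where $\exp(\eta_*)$ is the mean of $\exp(\eta)$ among referents. Since $|\eta-\eta_*|\le1$, this regression function lies in $\Step(\cR)$. Each pair costs $O(L')$ trial units in expectation. Stopping after $O(NL'/\varepsilon)$ units therefore fails with probability $O(\varepsilon)$.

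The covariate density of the pairs is bounded below. Clip the learner's output to $[\kappa,1-\kappa]$ and let $\hat\eta$ be its logit. Then $\EE\{\hat\eta(X)-\eta(X)+\eta_*\}^2\lesssim\varepsilon$ under the original covariate law.

Finally, take an independent control and treated unit, with covariates $X^0$ and $X^1$. Let $E_w$ be the event that unit $w$ has an observed event in $[0,1]$ while the other is at risk. Then
\[
\EE\big[\mathbf 1_{E_w}\exp\{-\eta(X^w)\}\big]=\exp(\beta w)\int_0^1\EE H_0(y\mid X)\,\EE H_1(y\mid X)\,\lambda(y)\,dy.
\]
The integral is bounded below. Thus $\beta$ is the log ratio of two means of bounded variables, and adding a constant to $\eta$ does not change it. Using $\hat\eta$ on $n'$ fresh pairs and clipping gives error $O(\sqrt\varepsilon+n'^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
(a) Let $Y^\circ$ be the flipped label and put $\tilde r=(10Y^\circ-1)/8$, so that $\EE[\tilde r\mid X]=r(X)$. Draw a fair $W$, and draw $Y\sim\Ber(1/3+W/6+\tilde r/6)$. This is a trial with $p_0=1/3+r/6$, $p_1=1/2+r/6$ and $\beta=\log2$. Apply Theorem~\ref{thm:odds}(a), and classify by whether $\hat p_0>5/12$. A mistake implies $(\hat p_0-p_0)^2\ge1/144$, so the expected error is $O(\delta)$.

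(b) This model is the case where $\cR$ is the class of parities. For small $\delta_0$, part (a) gives a classifier $\hat r$ with expected error at most $1/100$ under the uniform law. With probability at least $0.9$ its error is at most $0.1$. In that case, for uniform $x$, flipping the $j$th bit of $x$ changes $\hat r$ with probability at least $0.8$ if $j\in J$, and at most $0.2$ otherwise. Majority votes recover $J$ in polynomial time with overall probability above $1/2$, contrary to the hypothesis.

With unlimited computation, apply least squares to the controls, over all $2^d$ sets $J$ and a grid of mesh $\delta$ for the two levels. By Hoeffding's inequality and a union bound, this attains mean squared error $O(\delta)$ from polynomially many units. Theorem~\ref{thm:odds}(b) completes the proof.
\end{proof}

\end{document}
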